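\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\title{Douglas-Rachford splitting without smoothness: epigraphic limits and a sharp stepsize rule for semialgebraic weakly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Douglas-Rachford splitting, with relaxation parameter in $(0,2)$, for two lower semicontinuous weakly convex functions on $\R^d$ whose domains meet. We assume no smoothness, no Lipschitz continuity and no constraint qualification. First, we show that a modified Douglas-Rachford envelope epi-converges as the stepsize vanishes, and we identify its limit. We also prove that iterates started in the closure of the domain of the sum approximate its subgradient flow on bounded time intervals. Secondly, we determine the nonincreasing stepsizes $\{\gamma_k\}$ for which the proximal iterates converge to a critical point on every semialgebraic problem with one bounded domain. They are exactly those with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^{1+\beta}<\infty$ for all $\beta>0$. Among power laws, only $1/k$ has this property. The positive results hold for a class of methods for $n$ functions that includes those of Ryu and of Malitsky and Tam.
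\end{abstract}

\section{Introduction and motivation}

Splitting methods minimize a sum by working with one term at a time. They are most useful when several terms are nonsmooth or encode constraints, as in consensus problems and scenario decomposition. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x)=f(x)+g(x),
\end{equation}
where $f,g:\R^d\to\R\cup\{+\infty\}$ are lower semicontinuous (lsc) and $\rho$-weakly convex, and $\dom f\cap\dom g\neq\varnothing$. For a relaxation parameter $\lambda\in(0,2)$, stepsizes $\gamma_k\in(0,1/\rho)$ and $z^0\in\R^d$, the Douglas-Rachford (DR) method is
\begin{equation}\label{DR}
\left\{\begin{aligned}
x^k&=\prox_{\gamma_kf}(z^k),\\
y^k&=\prox_{\gamma_kg}(2x^k-z^k),\\
z^{k+1}&=z^k+\lambda(y^k-x^k).
\end{aligned}\right.
\end{equation}
The limiting case $\lambda=2$ is the Peaceman-Rachford method.

For convex $f$ and $g$, the method converges with any constant stepsize, provided $\partial f+\partial g$ has a zero \cite{LM,EB}. Without a constraint qualification this may fail even though \eqref{problem} has solutions. The iteration then has no fixed point; see \cite{RLY} for what can still be said.

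The nonconvex theory mostly requires $f$ to have a Lipschitz gradient. In that case the Douglas-Rachford envelope (DRE) of \cite{PSB}, or a closely related merit function, decreases along the iterates for small stepsizes \cite{LP,TP}. Under the same hypothesis, Atenas \cite{Atenas} proved two independent results for weakly convex $g$: the DRE epi-converges to $\varphi$ as $\gamma\downarrow0$, and bounded DR sequences converge linearly under an error bound and a separation condition on critical values. He also suggested that epi-approximation should be a feature of every method of proximal type. Smoothness can be traded for convexity of the sum \cite{DP} or for semimonotonicity \cite{EPLP}, or the method can be changed by smoothing one term \cite{BW,Tao}. See \cite{AS,MKLA} for other recent work on splitting under weakened hypotheses. We know of no convergence theorem for \eqref{DR} that allows both terms to be general extended-valued weakly convex functions, even semialgebraic ones.

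The purpose of this work is to give such a theorem. Our approach joins the two themes of \cite{Atenas}. Without smoothness we obtain descent only up to an error, and we bound this error by a distance between epigraphs.

In the first part, we modify the DRE so that it epi-converges for all $f$ and $g$ as above (Theorem~\ref{thm:epi}). The limit equals $\varphi$ exactly when $0\in\operatorname{int}(\dom f-\dom g)$. In general, it extends $\varphi$ along the normals of the hyperplanes that separate the two domains. We also show that, as the stepsizes vanish, DR iterates started in $\overline{\dom\varphi}$ converge to the subgradient flow of $\varphi$ on bounded time intervals (Theorem~\ref{thm:flow}). This holds in any Hilbert space, and also for Peaceman-Rachford splitting with constant stepsize. Lions and Mercier \cite{LM} treated the evolution problem when the sum of the two operators is maximal monotone. Qualification conditions were removed from the Trotter product formula for convex functions by Kato and Masuda \cite{KM}; see also \cite{CM,OP}. Theorem~\ref{thm:flow} does the same for schemes built from reflections.

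The second part contains the main result (Theorem~\ref{thm:main}). Let $\{\gamma_k\}$ be nonincreasing. Then $\{x^k\}$ converges to a critical point of $\varphi$, for every starting point and all semialgebraic $f$ and $g$ one of which has bounded domain, if and only if
\begin{equation}\label{rule}
\sum_k\gamma_k=\infty\qquad\text{and}\qquad\sum_k\gamma_k^{1+\beta}<\infty\quad\text{for every }\beta>0.
\end{equation}
Thus $\gamma_k=\gamma_0/(k+1)$ always works on this class, whether or not Lagrange multipliers exist. The familiar pair of conditions $\sum\gamma_k=\infty$, $\sum\gamma_k^2<\infty$ does not suffice. We prove all the positive results for a class of methods for $n$ functions, which includes those of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT}.

Several of our tools are borrowed. For convex DR, inequality \eqref{basic} below is the fundamental inequality of Davis and Yin \cite{DY}. The use of a Moreau envelope as an approximate Lyapunov function is due to Davis and Drusvyatskiy \cite{DD}. The argument with regular values comes from stochastic approximation \cite{BHS}, and the \L ojasiewicz argument \cite{ABS} was adapted to vanishing errors in \cite{Tadic,LMQ}. Stepsizes of order $1/k$ also appear in the convergence theorem of Lai and Song \cite{LS} for the subgradient method on locally Lipschitz functions.

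Section~\ref{s:background} collects notation and describes the class of methods. Section~\ref{s:epi} treats epi-convergence and the subgradient flow. Section~\ref{s:conv} proves convergence with vanishing stepsizes, and Section~\ref{s:sharp} shows that \eqref{rule} is necessary. Section~\ref{s:final} discusses limitations and open questions.

\section{Background material}\label{s:background}

\subsection{Notation and basic definitions}

Throughout, $H$ is a real Hilbert space. In Sections~\ref{ss:epi}, \ref{s:conv} and \ref{s:sharp} we take $H=\R^d$. The letters $c$ and $C$ denote positive constants that may change from line to line, and never depend on $k$ or on the stepsize.

Let $\rho>0$. A proper lsc function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. For such a function, $v\in\partial h(x)$ if and only if
\begin{equation}\label{subgrad}
h(y)\ge h(x)+\ip{v}{y-x}-\tfrac\rho2\|y-x\|^2\quad\text{for all }y.
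\end{equation}
Since proper lsc convex functions have continuous affine minorants, we also have
\begin{equation}\label{minorant}
h(x)\ge-C(1+\|x\|^2)\quad\text{for all }x.
\end{equation}
A point $x$ is critical if $0\in\partial h(x)$, and $h(x)$ is then a critical value.

Functions $h_j$ on a Euclidean space epi-converge to $h$ if, for every $z$, we have $\liminf h_j(z_j)\ge h(z)$ for all sequences $z_j\to z$, and $\limsup h_j(z_j)\le h(z)$ for at least one such sequence \cite[Proposition~7.2]{RW}.

A function is semialgebraic if its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. By the Tarski-Seidenberg theorem, sums, compositions, partial infima, minimizer maps and polar cones of semialgebraic objects are semialgebraic. We use two further facts \cite{vdDM,Kurdyka}.
\begin{itemize}
\item[(S1)] A semialgebraic function of $\gamma>0$ that tends to $0$ as $\gamma\downarrow0$ is $O(\gamma^\beta)$ for some $\beta>0$.
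\item[(S2)] A semialgebraic $C^1$ function $h$ has finitely many critical values. For every $\bar z$ there are $\vartheta\in(0,1)$ and $C$ such that $|h(z)-h(\bar z)|^\vartheta\le C\|\nabla h(z)\|$ for $z$ near $\bar z$.
\end{itemize}

\subsection{Moreau envelope and subgradient flow}\label{ss:flow}

Let $h$ be proper, lsc and $\rho$-weakly convex. For $0<\mu<1/\rho$, its Moreau envelope is
\[
e_\mu h(z)=\min_x\Big\{h(x)+\frac1{2\mu}\|x-z\|^2\Big\},
\]
and $\prox_{\mu h}(z)$ denotes the unique minimizer. The map $\prox_{\mu h}$ is Lipschitz with constant $(1-\mu\rho)^{-1}$. The envelope is differentiable, with
\[
\nabla e_\mu h(z)=\mu^{-1}\big(z-\prox_{\mu h}(z)\big)\in\partial h\big(\prox_{\mu h}(z)\big).
\]
The functions $h$ and $e_\mu h$ have the same critical points and agree at them.

For every $p_0\in\overline{\dom h}=\overline{\dom\partial h}$, the inclusion $-\dot p(t)\in\partial h(p(t))$, required for almost every $t$, has a unique solution with $p(0)=p_0$ that is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. We call it the subgradient flow from $p_0$. Two solutions satisfy $\|p(t)-q(t)\|\le e^{\rho t}\|p(0)-q(0)\|$. If $p_0\in\dom\partial h$, then $p$ is Lipschitz on bounded intervals and $h\circ p$ is nonincreasing. See \cite[Chapter~III]{Brezis}.

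\subsection{Splitting methods in matrix form}

From now on, $n\ge2$ and $f_1,\dots,f_n:H\to\R\cup\{+\infty\}$ are lsc and $\rho$-weakly convex, with a proper sum $\varphi=f_1+\dots+f_n$. For $\bx=(x_1,\dots,x_n)\in H^n$, put $F(\bx)=\sum_if_i(x_i)$. Then $F$ is $\rho$-weakly convex and $\varphi$ is $n\rho$-weakly convex. Real matrices act blockwise on powers of $H$. We write $\one=(1,\dots,1)^\top$ and $\one p=(p,\dots,p)$.

In the spirit of \cite{Tam,BCN}, a method is given by a lower triangular matrix $S\in\R^{n\times n}$ with positive diagonal and a matrix $M\in\R^{n\times(n-1)}$ such that
\begin{equation}\label{matrices}
\ker M^\top=\R\one,\qquad S+S^\top\succeq2MM^\top,\qquad S\one=Ma\ \text{ for a unit vector }a\in\R^{n-1}.
\end{equation}
Its iterates $\bx^k\in H^n$ and $z^k\in H^{n-1}$ are defined by
\begin{equation}\label{scheme}
Mz^k-S\bx^k\in\gamma_k\partial F(\bx^k),\qquad z^{k+1}=z^k-\lambda M^\top\bx^k.
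\end{equation}
We always assume $0<\gamma_k\rho<\min_iS_{ii}$. The inclusion then has a unique solution, computed by the $n$ successive proximal steps
\[
x_i^k=\prox_{(\gamma_k/S_{ii})f_i}\Big(S_{ii}^{-1}\Big[(Mz^k)_i-\sum_{j<i}S_{ij}x_j^k\Big]\Big).
\]
We set $t_k=\lambda\sum_{j<k}\gamma_j$.

The DR method \eqref{DR} is the case
\[
n=2,\qquad S=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad M=\begin{pmatrix}1\\-1\end{pmatrix},\qquad a=1,\qquad \bx^k=(x^k,y^k).
\]
For $n\ge3$, let $S_0$ have ones on the diagonal, $-1$ in the positions $(i+1,i)$ and $(n,1)$, and zeros elsewhere. The method of \cite{MT} uses $S_0$ and the matrix $M_0$ with columns $e_i-e_{i+1}$. The method of \cite{Ryu} has $n=3$ and columns $e_1-e_3$, $e_2-e_3$. In both cases $S_0+S_0^\top$ is the Laplacian of a cycle and $M_0M_0^\top$ is that of a spanning path. Hence $(S,M)=(cS_0,\sqrt{c/2}\,M_0)$ satisfies \eqref{matrices} for a suitable $c>0$. This normalization only rescales $z$ and $\gamma$, and $\lambda/2$ is the usual relaxation parameter of these methods.

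Define the isometry $J:H\to H^{n-1}$ by $Jp=(a_1p,\dots,a_{n-1}p)$. For DR it is the identity. By \eqref{matrices}, $M$ is injective and the positive semidefinite quadratic form of $S$ vanishes at $\one$. Therefore
\begin{equation}\label{linalg}
MJp=S\one p,\qquad\|\bx-\one x_i\|\le C\|M^\top\bx\|,\qquad\|M^\top\bx\|^2\le\ip{S\bx}{\bx}\le C\|M^\top\bx\|^2.
\end{equation}
Replacing each $f_i$ by $f_i(\cdot+q)$ and $z^0$ by $z^0-Jq$ merely translates the iterates. We may thus assume that $0\in\dom\varphi$ and, when $H=\R^d$, that $0$ is in the relative interior of $\dom\varphi$. Let $L$ be the closed linear span of $\dom\varphi$, and let $P$ be the orthogonal projection onto $L$. Applied blockwise, $P$ commutes with the action of real matrices.

\section{Epigraphic approximation without smoothness}\label{s:epi}

In this section we introduce an envelope for \eqref{scheme} and compute its limit as the stepsize vanishes. We then obtain the corresponding limit of the iterates.

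\subsection{A modified envelope}

Let $\lambda\in(0,2]$. Given $z$ and $\gamma$, let $\bx$ solve the inclusion in \eqref{scheme}, and write
\[
\bu=Mz-S\bx\in\gamma\partial F(\bx),\qquad r=M^\top\bx,\qquad T_\gamma z=z-\lambda r.
\]
Our envelope is
\begin{equation}\label{envelope}
E_\gamma(z)=F(\bx)+\frac{2-\lambda}{2\gamma}\|r\|^2.
\end{equation}
For DR with $\lambda=1$, the DRE equals $E_\gamma(z)+\gamma^{-1}\ip{z-x}{y-x}$. The extra term is harmful when $f$ is not smooth. For instance, if $f$ is the indicator function of $\{0\}$ and $g=0$, then the DRE is $-\|z\|^2/(2\gamma)$.

To describe the limit of $E_\gamma$, consider the closed convex cone
\[
K=\{w\in H^{n-1}:\ip{w}{M^\top\by}\le0\text{ for all }\by\in\dom F\},
\]
and the function
\begin{equation}\label{Phi}
\Phi(z)=\begin{cases}\varphi(p)&\text{if }z=Jp+w\text{ with }p\in\dom\varphi,\ w\in K,\\+\infty&\text{otherwise.}\end{cases}
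\end{equation}
For DR, $K$ is the polar cone of $\dom f-\dom g$. In $\R^d$ we then have $\Phi=\varphi$ if and only if $0\in\operatorname{int}(\dom f-\dom g)$.

\begin{lemma}\label{lem:Phi}
Every $w\in K$ satisfies $Pw=0$ and
\begin{equation}\label{normal}
\ip{(Mw)_i}{y-p}\le0\quad\text{for all }i,\ y\in\dom f_i,\ p\in\dom\varphi.
\end{equation}
The function $\Phi$ is well defined, proper, lsc and $n\rho$-weakly convex. Its critical points are the points $Jp+w$ with $p$ critical for $\varphi$ and $w\in K$.
\end{lemma}

\begin{proof}
For \eqref{normal}, take $\by$ equal to $\one p$ with its $i$th entry replaced by $y$, and use $M^\top\one=0$. Choosing $(y,p)=(q,0)$ and $(y,p)=(0,q)$ with $q\in\dom\varphi$ gives $MPw=PMw=0$, so $Pw=0$. In particular $K\subseteq(JL)^\perp$. With respect to the orthogonal decomposition $H^{n-1}=JL\oplus(JL)^\perp$, the function $\Phi$ is therefore the separable sum of a copy of $\varphi|_L$ and the indicator function of $K$. The remaining claims follow from this and \eqref{subgrad}.
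\end{proof}

The next lemma says that $r/\gamma$ acts as a subgradient of $\Phi$ at $z$, with $E_\gamma(z)$ in place of the value $\Phi(z)$.

\begin{lemma}\label{lem:basic}
For all $z$ and all $p\in\dom\varphi$,
\begin{equation}\label{basic}
\ip{z-Jp}{r}\ge\gamma\Big[F(\bx)-\varphi(p)-\frac\rho2\|\bx-\one p\|^2\Big]+\|r\|^2.
\end{equation}
Moreover, there is $\nu>0$, depending only on $\rho$, $S$ and $M$, with the following property. For each $R>0$ there are $C,\bar\gamma>0$ such that
\begin{align}
\frac\rho2\|\bx-\one p\|^2&\le\nu\|z-\hat z\|^2+C\gamma,\label{shadow}\\
\|T_\gamma z-\hat z\|^2&\le\|z-\hat z\|^2-2\lambda\gamma\big[E_\gamma(z)-\Phi(\hat z)-\nu\|z-\hat z\|^2-C\gamma\big]\label{EVI}
\end{align}
for all $\gamma\le\bar\gamma$, all $z$, and all $\hat z=Jp+w$ as in \eqref{Phi} with $\|\hat z\|\le R$ and $\Phi(\hat z)\le R$.
\end{lemma}

\begin{proof}
We have $r=M^\top(\bx-\one p)$ and $M(z-Jp)=\bu+S(\bx-\one p)$. Hence
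\[
\ip{z-Jp}{r}=\ip{\bu}{\bx-\one p}+\ip{S(\bx-\one p)}{\bx-\one p},
\]
and \eqref{basic} follows from \eqref{subgrad} and \eqref{linalg}.

For \eqref{shadow}, note that $\|p\|\le R$ by orthogonality. By \eqref{minorant}, $f_i(p)=\varphi(p)-\sum_{j\ne i}f_j(p)\le C$. Put
\[
d_i=x_i-p,\qquad b_i=\big(M(z-\hat z)\big)_i-\sum_{j<i}S_{ij}d_j,
\]
so that $S_{ii}d_i=b_i-u_i+(Mw)_i$. Take the inner product with $d_i$. By \eqref{subgrad}, \eqref{normal} and \eqref{minorant},
\[
S_{ii}\|d_i\|^2\le\ip{b_i}{d_i}+\gamma\Big[f_i(p)-f_i(x_i)+\frac\rho2\|d_i\|^2\Big]\le\ip{b_i}{d_i}+C\gamma(1+\|d_i\|^2).
\]
When $C\gamma\le S_{ii}/4$, Young's inequality gives $\|d_i\|^2\le2S_{ii}^{-2}\|b_i\|^2+C\gamma$. Induction on $i$ yields \eqref{shadow}, with $\nu$ independent of $R$.

Finally, $\ip{w}{r}\le0$ by the definition of $K$. Thus
\[
\|T_\gamma z-\hat z\|^2\le\|z-\hat z\|^2-2\lambda\ip{z-Jp}{r}+\lambda^2\|r\|^2,
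\]
and \eqref{EVI} follows from \eqref{basic} and \eqref{shadow}.
\end{proof}

Taking $\hat z=0$ in \eqref{shadow} and using \eqref{minorant}, we obtain for all small $\gamma$
\begin{equation}\label{growth}
\|\bx\|\le C(1+\|z\|),\qquad E_\gamma(z)\ge F(\bx)\ge-C(1+\|z\|^2).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $\gamma_j\to0$ and $z^j\rightharpoonup\bar z$, and let $\bx^j,\bu^j,r^j$ be associated with $(z^j,\gamma_j)$. If $\|r^j\|\to0$, then along a subsequence $\bx^j\rightharpoonup\one\bar x$ for some $\bar x$ with $\bar z-J\bar x\in K$.
\end{lemma}

\begin{proof}
By \eqref{growth} and \eqref{linalg}, we may assume $\bx^j\rightharpoonup\one\bar x$. Then $\bu^j\rightharpoonup M(\bar z-J\bar x)$. By \eqref{linalg} again,
\[
\ip{\bu^j}{\bx^j}=\ip{z^j}{r^j}-\ip{S\bx^j}{\bx^j}\to0.
\]
For fixed $\by\in\dom F$, \eqref{subgrad} and \eqref{growth} give $\ip{\bu^j}{\by-\bx^j}\le C\gamma_j$. In the limit, $\ip{M(\bar z-J\bar x)}{\by}\le0$.
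\end{proof}

\subsection{Epi-convergence of the envelope}\label{ss:epi}

\begin{theorem}[Epi-approximation]\label{thm:epi}
Let $H=\R^d$ and $\lambda\in(0,2)$. For every sequence $\gamma_j\to0$, the functions $E_{\gamma_j}$ epi-converge to $\Phi$.
\end{theorem}

\begin{proof}
For $\hat z\in\dom\Phi$, inequality \eqref{EVI} with $z=\hat z$ gives $E_\gamma(\hat z)\le\Phi(\hat z)+C\gamma$. This proves the $\limsup$ condition.

Let $z^j\to\bar z$. We may assume that $\liminf E_{\gamma_j}(z^j)<\infty$, and pass to a subsequence that realizes the lower limit. By \eqref{growth} and $\lambda<2$, we have $\|r^j\|^2\le C\gamma_j$. With $\bar x$ from Lemma~\ref{lem:limit},
\[
\lim E_{\gamma_j}(z^j)\ge\liminf F(\bx^j)\ge\varphi(\bar x)=\Phi(\bar z).\qedhere
\]
\end{proof}

We measure the speed of this convergence by
\[
\varepsilon_R(\gamma)=\sup\big\{\dist\big((z,E_\gamma(z)),\epi\Phi\big):\|z\|\le R,\ E_\gamma(z)\le R\big\},
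\]
with $\sup\varnothing=0$.

\begin{corollary}\label{cor:excess}
Let $H=\R^d$, $\lambda\in(0,2)$ and $R>0$. Then $\varepsilon_R(\gamma)\to0$ as $\gamma\downarrow0$. If $f_1,\dots,f_n$ are semialgebraic, then $\varepsilon_R(\gamma)=O(\gamma^\beta)$ for some $\beta>0$.
\end{corollary}

\begin{proof}
By \eqref{growth}, the points $(z,E_\gamma(z))$ in the supremum stay in a bounded set. By Theorem~\ref{thm:epi}, all their cluster points as $\gamma\downarrow0$ belong to $\epi\Phi$. This proves the first claim. For semialgebraic data, $K$, $\Phi$ and $(\gamma,z)\mapsto E_\gamma(z)$ are semialgebraic. Hence so is $\varepsilon_R$, and (S1) applies.
\end{proof}

\subsection{Approximation of the subgradient flow}

The same estimates identify the limit of the iterates. Here $H$ is again an arbitrary real Hilbert space.

\begin{theorem}[Product formula without qualification]\label{thm:flow}
Let $p(\cdot)$ be the subgradient flow of $\varphi$ from $p_0\in\overline{\dom\varphi}$, and run \eqref{scheme} from $z^0=Jp_0$. Suppose that $\lambda\in(0,2)$, or that $\lambda=2$ and $\gamma_k$ does not depend on $k$. Then, for every $\bar t>0$,
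\[
\sup_{k:\,t_k\le\bar t}\Big(\|z^k-Jp(t_k)\|+\|\bx^k-\one p(t_k)\|\Big)\to0\qquad\text{as }\sup_k\gamma_k\to0.
\]
\end{theorem}

\begin{proof}
Fix a sequence of runs for which $\sup_k\gamma_k\to0$. All limits below refer to this sequence, and only indices with $t_k\le\bar t$ are considered. From \eqref{EVI} with $\hat z=0$ and \eqref{growth},
\[
\|z^{k+1}\|^2\le\|z^k\|^2+C\gamma_k(1+\|z^k\|^2).
\]
Hence $z^k$ and $\bx^k$ are uniformly bounded.

We first show that, if $\lambda=2$, then $r^k=M^\top\bx^k$ tends to $0$ uniformly. For small $\gamma$, the map $z\mapsto\bx$ is built from $2$-Lipschitz proximal maps, so it is Lipschitz uniformly in $\gamma$. For two points $z,z'$, \eqref{subgrad} and \eqref{linalg} give
\[
\ip{z-z'}{r-r'}\ge\|r-r'\|^2-\gamma\rho\|\bx-\bx'\|^2.
\]
Thus $T_\gamma$ is $(1+C\gamma)$-Lipschitz, and $\|r^k\|\le e^{C\bar t}\|r^0\|$. Applying \eqref{shadow} with $\hat z=Jq$, for $q\in\dom\varphi$ arbitrarily close to $p_0$, shows that $r^0\to0$.

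In either case, let $q(\cdot)$ be the flow from some $q_0\in\dom\partial\varphi$, and put $\xi=-\dot q$. Then $\xi$ is essentially bounded on $[0,\bar t]$, and $\xi(t)\in\partial\varphi(q(t))\cap L$ for almost every $t$. For $t\in[t_k,t_{k+1})\subseteq[0,\bar t]$ define
\[
D(t)=E_{\gamma_k}(z^k)+\frac\rho2\|\bx^k-\one q(t)\|^2-\varphi(q(t))-\ip{J\xi(t)}{z^k-Jq(t)},
\]
and put $D=0$ elsewhere. The functions $D$ are uniformly bounded below.

We claim that $\liminf D(t)\ge0$ for almost every $t$. Suppose that $D(t)$ has a negative limit along a subsequence of runs. Then $E_{\gamma_k}(z^k)$ is bounded above, so $r^k\to0$ also when $\lambda<2$. By Lemma~\ref{lem:limit}, we may assume $\bx^k\rightharpoonup\one\bar x$ and $z^k\rightharpoonup J\bar x+w$ with $w\in K$. The function $F+\frac\rho2\|\cdot-\one q(t)\|^2$ is convex and lsc, hence weakly lsc. Also $\ip{J\xi(t)}{w}=0$ by Lemma~\ref{lem:Phi}. Therefore
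\[
\lim D(t)\ge\varphi(\bar x)+\frac{n\rho}2\|\bar x-q(t)\|^2-\varphi(q(t))-\ip{\xi(t)}{\bar x-q(t)}\ge0,
\]
a contradiction. By bounded convergence, the negative part $D^-$ satisfies $\int_0^{\bar t}D^-\,dt\to0$.

Let $\Delta_k=\|z^k-Jq(t_k)\|^2$. Then
\[
\Delta_{k+1}-\Delta_k=\|z^{k+1}-Jq(t_{k+1})\|^2-\|z^k-Jq(t_{k+1})\|^2+2\int_{t_k}^{t_{k+1}}\ip{J\xi(t)}{z^k-Jq(t)}\,dt.
\]
Apply \eqref{EVI} with $\hat z=Jq(t_{k+1})$ and \eqref{shadow} with $\hat z=Jq(t)$. On $[t_k,t_{k+1}]$ we have $\varphi(q(t_{k+1}))\le\varphi(q(t))$ and $\|z^k-Jq(t)\|^2\le\Delta_k+C\gamma_k$. We obtain
\[
\Delta_{k+1}-\Delta_k\le2\int_{t_k}^{t_{k+1}}\big(D^-(t)+2\nu\Delta_k+C\gamma_k\big)\,dt.
\]
Gronwall's lemma gives $\limsup\,\sup_k\Delta_k\le e^{4\nu\bar t}\|p_0-q_0\|^2$. Moreover,
\[
\frac\rho2\|\bx^k-\one q(t_k)\|^2\le\nu\Delta_k+C\gamma_k,\qquad\|p(t)-q(t)\|\le e^{n\rho t}\|p_0-q_0\|.
\]
Since $\nu$ does not depend on $q_0$, letting $q_0\to p_0$ completes the proof.
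\end{proof}

\begin{remark}
Arbitrary stepsizes cannot be allowed when $\lambda=2$. On $\R$, let $f$ be the indicator function of $\{0\}$, $g(x)=x$ and $z^0=0$. Then \eqref{DR} reads $z^{k+1}=-z^k-2\gamma_k$. The stepsizes $h,2h,h,2h,\dots$ give $z^{2j}=-t_{2j}/3$, while the flow stays at $0$.
\end{remark}

\section{Convergence with vanishing stepsizes}\label{s:conv}

We now study a single run of \eqref{scheme} over an infinite horizon. In this section $H=\R^d$ and $\lambda\in(0,2)$. With $\nu$ from Lemma~\ref{lem:basic}, we fix
\[
\mu=\frac1{2(\nu+n\rho)},\qquad\Psi=e_\mu\Phi.
\]

\subsection{Splitting as an approximate descent method}

The function $\Psi$ takes over the role that the DRE has in the smooth case. The error in its descent inequality is controlled by Corollary~\ref{cor:excess}.

\begin{proposition}[Approximate descent]\label{prop:descent}
Suppose that $\gamma_k\to0$ and $\{z^k\}$ is bounded, and write $g_k=\|\nabla\Psi(z^k)\|$. There is a function $\delta\ge0$, with $\delta(\gamma)\to0$ as $\gamma\downarrow0$, such that for all large $k$,
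\begin{align}
\Psi(z^{k+1})&\le\Psi(z^k)-\frac\lambda2\gamma_kg_k^2+\gamma_k\delta(\gamma_k),\label{descent}\\
\|z^j-z^k\|^2&\le C\Big(g_k^2+\sup_{i\ge k}\delta(\gamma_i)\Big)\qquad\text{whenever }0\le t_j-t_k\le2.\label{window}
\end{align}
If $f_1,\dots,f_n$ are semialgebraic, then $\delta(\gamma)=O(\gamma^\beta)$ for some $\beta>0$.
\end{proposition}

\begin{proof}
Let $\hat z^k=\prox_{\mu\Phi}(z^k)$. The sequences $\{\hat z^k\}$, $\{\Phi(\hat z^k)\}$ and $\{g_k\}$ are bounded. By \eqref{subgrad}, the quadratic function
\[
h_k(z)=\Phi(\hat z^k)+\ip{\nabla\Psi(z^k)}{z-\hat z^k}-\frac{n\rho}2\|z-\hat z^k\|^2
\]
satisfies $h_k\le\Phi$. Choose $R$ such that $\|z^i\|\le R$ and $h_k(z^i)\le R$ for all $i$ and $k$. We claim that for all large $i$ and all $k$,
\[
E_{\gamma_i}(z^i)\ge h_k(z^i)-C\varepsilon_R(\gamma_i).
\]
This is clear if $E_{\gamma_i}(z^i)>R$. Otherwise, $(z^i,E_{\gamma_i}(z^i))$ is within distance $\varepsilon_R(\gamma_i)\le1$ of $\epi\Phi\subseteq\epi h_k$. The claim follows because the $h_k$ are uniformly Lipschitz on bounded sets.

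Insert the claim in \eqref{EVI} and use $\nu+n\rho/2\le1/(2\mu)$. With $\delta'(\gamma)=C(\varepsilon_R(\gamma)+\gamma)$, we get
\begin{equation}\label{two-index}
\|z^{i+1}-\hat z^k\|^2\le\|z^i-\hat z^k\|^2-2\lambda\gamma_i\Big[\ip{\nabla\Psi(z^k)}{z^i-\hat z^k}-\frac{\|z^i-\hat z^k\|^2}{2\mu}-\delta'(\gamma_i)\Big].
\end{equation}
For $i=k$, the bracket equals $\mu g_k^2/2-\delta'(\gamma_k)$. Since $\Psi(z^{k+1})\le\Phi(\hat z^k)+\|z^{k+1}-\hat z^k\|^2/(2\mu)$, this proves \eqref{descent} with $\delta=\lambda\delta'/\mu$.

For $i\ge k$, put $b_i=\|z^i-\hat z^k\|^2$. Then $b_k=\mu^2g_k^2$, and \eqref{two-index} gives
\[
b_{i+1}\le b_i+C\gamma_i\big(b_i+g_k^2+\delta(\gamma_i)\big).
\]
Gronwall's lemma and $\|z^j-z^k\|^2\le2b_j+2b_k$ yield \eqref{window}. The properties of $\delta$ follow from Corollary~\ref{cor:excess}.
\end{proof}

When $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, we group the indices into the blocks $I_m=\{k:m\le t_k<m+1\}$. For all large $m$,
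\begin{equation}\label{blocks}
\frac12\le\lambda\sum_{k\in I_m}\gamma_k\le2.
\end{equation}

\begin{theorem}[Subsequential convergence]\label{thm:cluster}
Suppose that $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, and the set of critical values of $\varphi$ has empty interior. If $\{z^k\}$ is bounded, then:
\begin{itemize}
\item[(i)] $\Psi(z^k)$ converges to some $\varphi^\star$, and $\nabla\Psi(z^k)\to0$;
\item[(ii)] $x_i^k-PJ^\top z^k\to0$ for $i=1,\dots,n$;
\item[(iii)] every cluster point of $\{\bx^k\}$ has the form $\one x^\star$, where $0\in\partial\varphi(x^\star)$ and $\varphi(x^\star)=\varphi^\star$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Phi}, $\Psi$ and $\varphi$ have the same critical values. If $\Psi(z^k)$ does not converge, choose a noncritical value $\ell$ strictly between its lower and upper limits. By compactness, there is $c>0$ such that $g_k\ge c$ whenever $|\Psi(z^k)-\ell|\le c$. Let $k$ be large and $\Psi(z^k)<\ell$. If $\Psi(z^k)\ge\ell-c$, then \eqref{descent} shows that $\Psi$ decreases at step $k$. Otherwise it increases by less than $c$. In both cases $\Psi(z^{k+1})<\ell$. By induction the sequence stays below $\ell$, which contradicts the choice of $\ell$.

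Summing \eqref{descent} over $I_m$ and using \eqref{blocks}, we now get $\min_{k\in I_m}g_k\to0$. Apply \eqref{window} at a minimizing index. Since $\nabla\Psi$ is Lipschitz, $\max_{j\in I_{m+1}}g_j\to0$. This proves (i).

Write $\hat z^k=Jp^k+w^k$ as in \eqref{Phi}, so that $p^k=PJ^\top\hat z^k$. By (i), $z^k-\hat z^k\to0$, and \eqref{shadow} gives (ii). Also by (i), each cluster point of $\{z^k\}$ is a critical point of $\Phi$ with value $\varphi^\star$. Item (iii) follows from (ii) and Lemma~\ref{lem:Phi}.
\end{proof}

\subsection{Convergence of the whole sequence}

For semialgebraic data, the exponent $\beta$ in Proposition~\ref{prop:descent} is positive but unknown. The following condition handles all its values at once:
\begin{equation}\label{rule2}
\sum_k\gamma_k=\infty\qquad\text{and}\qquad\gamma_k=O(k^{-1+\eta})\quad\text{for every }\eta>0.
\end{equation}
Clearly \eqref{rule2} implies \eqref{rule}. For nonincreasing stepsizes the converse holds too, because $k\gamma_k^{1+\beta}\le\sum_j\gamma_j^{1+\beta}$.

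\begin{theorem}[Global convergence]\label{thm:global}
Suppose that $f_1,\dots,f_n$ are semialgebraic and that \eqref{rule2} holds. If $\{z^k\}$ is bounded, then it converges, and the sequences $\{x_1^k\},\dots,\{x_n^k\}$ converge to a common critical point of $\varphi$.
\end{theorem}

\begin{proof}
The function $\Psi$ is semialgebraic and $C^1$, so Theorem~\ref{thm:cluster} applies by (S2). It suffices to show that $\{z^k\}$ converges. Its cluster points form a compact set on which $\Psi=\varphi^\star$. Covering this set by finitely many neighborhoods from (S2), we find $\vartheta\in(0,1)$ such that $|\Psi(z^k)-\varphi^\star|^\vartheta\le Cg_k$ for large $k$.

Since $\delta(\gamma)=O(\gamma^\beta)$, condition \eqref{rule2} gives
\[
R_k:=\sum_{i\ge k}\gamma_i\delta(\gamma_i)=O(k^{-\beta/2}),\qquad\sup_{i\ge k}\delta(\gamma_i)=O(k^{-\beta/2}).
\]
It also gives $\sum_k\gamma_kk^{-c}<\infty$ for every $c>0$.

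Put $A_k=\Psi(z^k)-\varphi^\star+R_k$. By \eqref{descent}, $A_k-A_{k+1}\ge\frac\lambda2\gamma_kg_k^2$ for large $k$, so $A_k$ eventually decreases to $0$. Also $A_k^\vartheta\le C(g_k+R_k^\vartheta)$. If $A_k>0$, concavity of $t\mapsto t^{1-\vartheta}$ yields
\[
A_k^{1-\vartheta}-A_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{A_k-A_{k+1}}{A_k^\vartheta}\ge\frac{c\gamma_kg_k^2}{g_k+R_k^\vartheta}\ge c\gamma_k(g_k-R_k^\vartheta).
\]
If $A_k=0$, then $g_k=0$, and the inequality between the outer terms still holds. Summing gives $\sum_k\gamma_kg_k<\infty$.

Hence $s_k=g_k+k^{-\beta/4}$ satisfies $\sum_k\gamma_ks_k<\infty$. Let $k_m$ minimize $s_k$ over $I_m$. By \eqref{blocks}, $\sum_ms_{k_m}<\infty$. By \eqref{window},
\[
\|z^j-z^{k_m}\|\le Cs_{k_m}\qquad\text{for }k_m\le j\le k_{m+1}.
\]
Therefore $\{z^k\}$ is a Cauchy sequence.
\end{proof}

\subsection{Problems with a bounded domain}

The function $\Psi$ cannot be used to bound the iterates, since its sublevel sets are unbounded when $K\ne\{0\}$. We use instead
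\[
V(z)=\min_p\Big\{\varphi(p)+\frac1{2\mu}\|z-Jp\|^2\Big\}.
\]
For DR this is the Moreau envelope of $\varphi$. The point of the next estimate is that it is uniform in $z$.

\begin{proposition}\label{prop:uniform}
Suppose that $\dom f_i$ is bounded for some $i$. There are $c,\bar\gamma>0$ and a function $\delta\ge0$, with $\delta(\gamma)\to0$ as $\gamma\downarrow0$, such that for all $z$ and all $\gamma\le\bar\gamma$,
\begin{equation}\label{uniform}
V(T_\gamma z)\le V(z)-c\gamma\|\nabla e_\mu\varphi(x_1)\|^2-c\|r\|^2+\gamma\delta(\gamma).
\end{equation}
If $f_1,\dots,f_n$ are semialgebraic, then $\delta(\gamma)=O(\gamma^\beta)$ for some $\beta>0$.
\end{proposition}

\begin{proof}
Let $D$ be the diameter of $\dom\varphi$. By \eqref{linalg}, $\|\bx\|\le C(1+\|M^\top\bx\|)$ on $\dom F$. The minimum defining $V(z)$ is attained at $p=\prox_{\mu\varphi}(J^\top z)$. Put
\[
A=\ip{z-Jp}{r},\qquad\zeta=P(J^\top z-x_1).
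\]
Since $\prox_{\mu\varphi}=\prox_{\mu\varphi}\circ P$, we have $p=\prox_{\mu\varphi}(x_1+\zeta)$. Moreover,
\begin{equation}\label{Vstep}
V(T_\gamma z)-V(z)\le-\frac\lambda\mu\Big(A-\frac\lambda2\|r\|^2\Big).
\end{equation}

We first bound $\zeta$. Since $0$ is in the relative interior of $\dom\varphi$, the function $F$ is bounded above on a ball of $L^n$ of some radius $\varrho>0$ centered at $0$. Taking the supremum over this ball in \eqref{subgrad}, and using \eqref{minorant}, gives
\[
\varrho\|P\bu\|\le\ip{\bu}{\bx}+C\gamma(1+\|r\|^2).
\]
Here $\ip{\bu}{\bx}=\ip{z}{r}-\ip{S\bx}{\bx}\le A+C\|r\|$. In addition, $M(z-Jx_1)=\bu+S(\bx-\one x_1)$ and $M$ is injective, so $\|\zeta\|\le C(\|P\bu\|+\|r\|)$. Hence, for some $C_1>0$,
\begin{equation}\label{zeta}
\|\zeta\|\le C_1A+C\big(\|r\|+\gamma+\gamma\|r\|^2\big).
\end{equation}

Next we bound $A$ from below. For $x\in\R^d$, $\by\in(\R^d)^n$ and $p'\in\overline{\dom\varphi}$, define
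\begin{align*}
\psi(x,p')&=\inf_{q\in\dom\varphi}\Big\{\varphi(q)-\frac1\mu\ip{x-p'}{q-p'}+\frac{n\rho}2\|q-p'\|^2\Big\},\\
G(\by,p')&=F(\by)-\psi(y_1,p')-\frac\rho2\|\by-\one p'\|^2-\frac1{2\mu}\|y_1-p'\|^2.
\end{align*}
Because $\dom\varphi$ is bounded, $\psi$ is finite and continuous, and $\psi(x,p')\le C(1+\|x\|)$. Thus $G$ is lsc and $G(\by,p')\ge-C(1+\|M^\top\by\|^2)$. If $\by=\one y\in\dom F$, the choice $q=y$ gives
\[
G(\by,p')\ge\Big(\frac1{2\mu}-n\rho\Big)\|y-p'\|^2\ge0.
\]
Let $\kappa=(2-\lambda)/8$ and
\[
\delta_0(\gamma)=\max\Big\{0,\ -\inf_{\by,p'}\Big[G(\by,p')+\frac\kappa\gamma\|M^\top\by\|^2\Big]\Big\}.
\]
For small $\gamma$, points at which the bracket is negative satisfy $\|M^\top\by\|^2\le C\gamma$, and so lie in a bounded set. At their cluster points as $\gamma\downarrow0$ we have $M^\top\by=0$, hence $G\ge0$. By lower semicontinuity, $\delta_0(\gamma)\to0$. For semialgebraic data, (S1) gives $\delta_0(\gamma)=O(\gamma^\beta)$.

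Since $(x_1+\zeta-p)/\mu\in\partial\varphi(p)$, inequality \eqref{subgrad} gives $\varphi(p)\le\psi(x_1,p)+D\|\zeta\|/\mu$. With \eqref{basic} and the definition of $\delta_0$, this yields
\[
A\ge(1-\kappa)\|r\|^2+\frac\gamma{2\mu}\|x_1-p\|^2-\frac{\gamma D}\mu\|\zeta\|-\gamma\delta_0(\gamma).
\]
Combine this with \eqref{zeta} multiplied by $\gamma(1+D/\mu)$, and apply Young's inequality to $\gamma\|r\|$. For small $\gamma$ and $C_2=C_1(1+D/\mu)$,
\[
(1+C_2\gamma)A\ge(1-2\kappa)\|r\|^2+\frac\gamma{2\mu}\|x_1-p\|^2+\gamma\|\zeta\|-\gamma\big(\delta_0(\gamma)+C\gamma\big).
\]
Since $1-2\kappa>\lambda/2$, it follows for small $\gamma$ that
\[
A-\frac\lambda2\|r\|^2\ge c\|r\|^2+c\gamma\big(\|x_1-p\|^2+\|\zeta\|\big)-\gamma\big(\delta_0(\gamma)+C\gamma\big).
\]
Finally, $\|p-\prox_{\mu\varphi}(x_1)\|\le\min\{D,2\|\zeta\|\}$, so $\mu^2\|\nabla e_\mu\varphi(x_1)\|^2\le2\|x_1-p\|^2+4D\|\zeta\|$. Now \eqref{uniform} follows from \eqref{Vstep}.
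\end{proof}

\begin{corollary}\label{cor:bounded}
Suppose that $\dom f_i$ is bounded for some $i$, and let $z^0$ be arbitrary.
\begin{itemize}
\item[(i)] If $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, then
\[
\frac1{t_N}\sum_{k<N}\Big(\gamma_k\|\nabla e_\mu\varphi(x_1^k)\|^2+\|M^\top\bx^k\|^2\Big)\to0.
\]
In particular, $\{\bx^k\}$ has a cluster point $\one x^\star$ with $0\in\partial\varphi(x^\star)$.
\item[(ii)] If $f_1,\dots,f_n$ are semialgebraic and \eqref{rule2} holds, then $\{z^k\}$ converges, and all the sequences $\{x_i^k\}$ converge to a common critical point of $\varphi$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\dom\varphi$ is bounded, $V$ is bounded below and coercive. Summing \eqref{uniform} over large $k$ gives the limit in (i). Hence $\nabla e_\mu\varphi(x_1^k)\to0$ and $M^\top\bx^k\to0$ along a subsequence. On this subsequence $\bx^k$ is bounded, which gives the cluster point. In (ii), the errors $\gamma_k\delta(\gamma_k)$ are summable. Thus $\{V(z^k)\}$ and $\{z^k\}$ are bounded, and Theorem~\ref{thm:global} applies.
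\end{proof}

\section{Sharpness of the stepsize rule}\label{s:sharp}

We return to the DR method \eqref{DR} and show that \eqref{rule} cannot be weakened. In the example below, $\varphi$ is the indicator function of a segment. Two coordinates of $z^k$ record a running average of the position of $x^k$ along the segment, and this average pushes $x^k$ away from any point at which it might settle.

\begin{proposition}\label{prop:example}
Let $\lambda\in(0,2)$, $\rho>0$ and $\gamma_k\in(0,1/\rho)$. Suppose that $\sum_k\gamma_k^{1+\beta}=\infty$ for some $\beta>0$. There are a semialgebraic lsc $\rho$-weakly convex function $f$ on $\R^3$ with compact domain, a line meeting $\dom f$, and a point $z^0$ with the following property. If $g$ is the indicator function of the line, then the sequence $\{x^k\}$ generated by \eqref{DR} does not converge.
\end{proposition}

\begin{proof}
\emph{The functions.} Choose a rational $b\in(0,1)$ with $1/(1-b)\le1+\beta$. Since the stepsizes are bounded,
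\begin{equation}\label{diverge}
\sum_k\gamma_k^{1/(1-b)}=\infty.
\end{equation}
Let $I=[-\frac12,\frac12]$. On the set where $\theta\in I$ and $0\le\xi_0\pm\xi_1\le1$, put
\[
f(\theta,\xi_0,\xi_1)=-\frac\kappa b\bigg[\sqrt{1+\theta^2/2}\ \min\Big\{\frac{\xi_0+\xi_1}{1+\theta},\frac{\xi_0-\xi_1}{1-\theta}\Big\}\bigg]^b,
\]
and put $f=+\infty$ elsewhere. Let $g$ be the indicator function of $\R\times\{(0,0)\}$.

On its domain, $f$ is the maximum of two continuous functions of the form $h(\theta,\xi)=-\chi(\theta)\xi^b$, where $\xi=\xi_0\pm\xi_1$ and $\chi$ is smooth and positive on $I$. For $\xi\in(0,1]$ we have $h_{\xi\xi}>0$, and the Schur complement
\[
h_{\theta\theta}-\frac{h_{\theta\xi}^2}{h_{\xi\xi}}=-\Big(\chi''+\frac{b\,(\chi')^2}{(1-b)\chi}\Big)\xi^b
\]
is bounded below. Hence $f$ is weakly convex. We fix $\kappa>0$ so small that it is $\rho$-weakly convex.

\emph{The iteration.} Start from $z^0=(\frac14,-m_0,0)$, where $m_0$ is a large constant. The constants below do not depend on $m_0$. Consider a step from $z=(\tau,-m,-m\sigma)$ with $m\ge m_0$ and $\sigma\in I$. We omit the index $k$ and mark the next iterate by $+$. The point $x=(\theta,\xi_0,\xi_1)$ minimizes
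\[
\gamma f(\theta,\xi_0,\xi_1)+\frac12(\theta-\tau)^2+\frac14\sum_\pm\big(\xi_0\pm\xi_1+m(1\pm\sigma)\big)^2.
\]
Comparison with $(\theta,0,0)$ gives $m\xi_0/2\le C$. So the constraints $\xi_0\pm\xi_1\le1$ are inactive when $m_0$ is large. The last term is strictly increasing in each of $\xi_0\pm\xi_1$, so the two entries of the minimum in $f$ must be equal. This means that $x=(\theta,s,s\theta)$. We have $s>0$, because $-s^b$ has slope $-\infty$ at $0$.

The optimality conditions with respect to $s$ and $\theta$ are
\begin{align}
\kappa\gamma s^{b-1}(1+\theta^2/2)^{b/2}&=m(1+\theta\sigma)+s(1+\theta^2),\label{foc-s}\\
\theta-\tau+\omega&=\kappa\gamma s^b(1+\theta^2/2)^{b/2}\frac\theta{2+\theta^2}-s(m\sigma+s\theta),\notag
\end{align}
where $\omega$ is normal to $I$ at $\theta$. Substituting the first into the second gives
\begin{equation}\label{foc-theta}
\theta-\tau+\omega=\alpha\Big(\theta-2\sigma-\frac sm\theta\Big),\qquad\alpha:=\frac{sm}{2+\theta^2}.
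\end{equation}
Since $y=(2\theta-\tau,0,0)$, the update is
\begin{equation}\label{update}
\tau^+=\tau+\lambda(\theta-\tau),\qquad m^+=m+\lambda s,\qquad\sigma^+=\sigma+\eta(\theta-\sigma),\qquad\eta:=\frac{\lambda s}{m+\lambda s}.
\end{equation}
In particular, the conditions $m\ge m_0$ and $\sigma\in I$ persist. Write $\asymp$ for equality up to positive constant factors. By \eqref{foc-s},
\begin{equation}\label{sizes}
s\asymp(\gamma/m)^{1/(1-b)},\qquad\alpha\le Cm^{-b/(1-b)},\qquad\eta\asymp s/m\asymp\alpha/m^2.
\end{equation}
Thus, by taking $m_0$ large, we can make $\alpha$ and $\eta/\alpha$ as small as we wish at all steps.

\emph{The pair $(\tau_k,\sigma_k)$ stays away from $(0,0)$.} By \eqref{foc-theta}, $\theta$ is the projection onto $I$ of a point within $2\alpha$ of $\tau$. So $|\theta-\tau|\le\dist(\tau,I)+2\alpha$. As $\tau^+-\theta=(1-\lambda)(\tau-\theta)$, we get
\[
|\theta_0-\tau_0|\le2\alpha_0,\qquad|\theta_{k+1}-\tau_{k+1}|\le|1-\lambda|\,|\theta_k-\tau_k|+2\alpha_{k+1}.
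\]
Hence $|\theta_k-\tau_k|\le\frac14$ for all $k$ when $m_0$ is large.

Put $v=\tau-2\sigma$ and $Q=v^2+2\sigma^2$. Then $Q\ge\tau^2/3$, so initially $Q\ge1/48$. After a step with $|\theta|=\frac12$, we have $|\tau^+|\ge\frac14$ and therefore $Q^+\ge1/48$. In a step with $|\theta|<\frac12$, we have $\omega=0$. Then \eqref{foc-theta} and \eqref{sizes} give $|\theta|=O(\sqrt Q)$ and
\[
\theta-\tau=\frac\alpha{1-\alpha}v+O(\alpha\eta\sqrt Q).
\]
With $\alpha'=\lambda\alpha/(1-\alpha)$, it follows from \eqref{update} that
\[
\sigma^+-\sigma=\eta(v+\sigma)+O(\alpha\eta\sqrt Q),\qquad v^+-v=\alpha'v-2\eta(v+\sigma)+O(\alpha\eta\sqrt Q).
\]
By convexity of $Q$,
\[
Q^+-Q\ge2v(v^+-v)+4\sigma(\sigma^+-\sigma)\ge(2\alpha'-4\eta)v^2+4\eta\sigma^2-C\alpha\eta Q.
\]
For large $m_0$ we have $\alpha'\ge3\eta$ and $C\alpha\le2$, so the right-hand side is nonnegative. By induction,
\begin{equation}\label{Qbound}
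Q_k\ge1/48\qquad\text{for all }k.
\end{equation}

\emph{Conclusion.} We have $\sum_ks_k=\infty$. Otherwise $\{m_k\}$ would be bounded, and \eqref{sizes} would contradict \eqref{diverge}. Hence $m_k\to\infty$ and $\sum_k\alpha_k=\infty$.

Suppose that $\theta_k\to\theta^\star$. Since $|1-\lambda|<1$, \eqref{update} gives $\tau_k\to\theta^\star$. It also gives
\[
\sigma_k=\frac{\lambda\sum_{j<k}s_j\theta_j}{m_0+\lambda\sum_{j<k}s_j}\to\theta^\star.
\]
If $\theta^\star>0$, then $\omega_k\ge0$ for large $k$, and \eqref{foc-theta} yields $\tau_{k+1}-\tau_k\le-\lambda\alpha_k\theta^\star/2$. This forces $\tau_k\to-\infty$, which is impossible. The case $\theta^\star<0$ is symmetric. Finally, $\theta^\star=0$ gives $Q_k\to0$, which contradicts \eqref{Qbound}. So the first coordinate of $x^k$ has no limit.
\end{proof}

We can now prove the main result.

\begin{theorem}[Exact stepsize rule for DR splitting]\label{thm:main}
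Let $\lambda\in(0,2)$ and $\rho>0$, and let $\{\gamma_k\}\subset(0,1/\rho)$ be nonincreasing. Let $\mathcal P$ be the class of pairs $(f,g)$ of semialgebraic lsc $\rho$-weakly convex functions on some $\R^d$ such that $\dom f\cap\dom g\ne\varnothing$ and at least one of the two domains is bounded. The following statements about \eqref{DR} are equivalent.
\begin{itemize}
\item[(i)] $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^{1+\beta}<\infty$ for every $\beta>0$.
\item[(ii)] For all $(f,g)\in\mathcal P$ and all $z^0$, the sequence $\{(x^k,y^k,z^k)\}$ converges, and $\lim x^k=\lim y^k$ is a critical point of $f+g$.
\item[(iii)] For all $(f,g)\in\mathcal P$ and all $z^0$, the sequence $\{x^k\}$ converges to a critical point of $f+g$.
\end{itemize}
\end{theorem}

\begin{proof}
For nonincreasing stepsizes, (i) implies \eqref{rule2}, so (ii) follows from Corollary~\ref{cor:bounded}(ii). Clearly (ii) implies (iii).

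Assume (iii). Proposition~\ref{prop:example} gives the second condition in (i). Suppose that $\Gamma=\lambda\sum_k\gamma_k$ is finite. On $\R$, let $f$ be the indicator function of $[-2\Gamma,2\Gamma]$, $g(x)=x$ and $z^0=0$. Then $x^k=z^k=-t_k$ converges to $-\Gamma$, which is not critical. This contradicts (iii).
\end{proof}

\begin{remark}
We add two comments on Theorem~\ref{thm:main}.
\begin{itemize}
\item The limit satisfies $0\in\partial(f+g)(x^\star)$, while $\partial f+\partial g$ may have no zero. This is the case in Proposition~\ref{prop:example}, where $\partial f$ is empty on $\dom\varphi$. Under (i), the sequence $\{z^k\}$ then converges although none of the operators $T_{\gamma_k}$ has a fixed point.
\item The class $\mathcal P$ contains the product-space formulations used in decomposition. There $f$ is the indicator function of a subspace, and $g$ is a separable sum of semialgebraic weakly convex costs with compact convex semialgebraic constraints. Feasibility is the only condition needed to link the two.
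\end{itemize}
\end{remark}

\section{Concluding remarks}\label{s:final}

We have shown that epigraphic approximation can replace smoothness in the analysis of DR splitting and its relatives for weakly convex functions. It gives an approximate descent inequality, and with it the exact rule for nonincreasing DR stepsizes on semialgebraic problems with a bounded domain.

The stepsizes must vanish, and we prove no rate of convergence for the iterates. When one term is smooth and the assumptions of \cite{Atenas} hold, a constant stepsize and its linear rate remain preferable. The example in Section~\ref{s:sharp} violates the usual constraint qualification, and we do not know the exact rule for problems that satisfy it. We have proved necessity only for the two-term method. It is also open whether $\gamma_k=\gamma_0/(k+1)$ suffices for functions definable in an arbitrary o-minimal structure, where (S1) may fail.

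\end{document}
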